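# Methods with $m$ Stored Gradients and Their Complexity in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an $L$-smooth convex function from unbiased gradients of variance $\sigma^2$, by methods whose steps are linear combinations of at most $m$ stored gradients. Let $R$ bound the initial distance to a minimizer, let $\varepsilon$ be the accuracy, and put $K=LR^2/\varepsilon$ and $S=\sigma^2R^2/\varepsilon^2$. With momentum, $O(\sqrt K+S)$ gradients suffice. We prove that, for large $K$ and in high dimension, every method with $m$ stored gradients needs about $\sqrt{KS/m}$ gradients, up to a logarithmic factor. This holds for arbitrary real coefficients, any line search and any rule for discarding gradients. When $m\ge K^a$ for a fixed $a>0$, we also give a method which shows that the complexity is $\sqrt K+S+\sqrt{KS/m}$, up to logarithmic factors.

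**Keywords:** Memory gradient method; Stochastic convex optimization; Acceleration; Lower complexity bound

## I. INTRODUCTION

We study the unconstrained problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is convex with an $L$-Lipschitz gradient. A first-order method generates points

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

and receives at $x_k$ an unbiased estimate $g_k$ of $\nabla f(x_k)$, with variance at most $\sigma^2$. In the conjugate gradient method of Hestenes and Stiefel [1], and in momentum methods, $d_k$ is formed with the help of $d_{k-1}$, so it contains all earlier gradients. Sui [2] uses $g_{k-1}$ in place of $d_{k-1}$:

$$d_k=-\Big(1+\beta_k\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kg_{k-1}. \tag{3}$$

For exact gradients, (3) is a sufficient descent direction whatever the line search. It is natural to ask whether a few old gradients, with well chosen coefficients and step sizes, can be as efficient as an accumulated direction.

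**Definition 1.** An *$m$-gradient method* generates points with

$$x_{k+1}\in x_k+\operatorname{span}\{g_j:j\in M_k\},\qquad M_k\subseteq M_{k-1}\cup\{k\},\qquad |M_k|\le m, \tag{4}$$

where $M_{-1}=\emptyset$. After $N$ evaluations it may output any point of $x_0+\operatorname{span}\{g_0,\dots,g_{N-1}\}$.

Stochastic gradient descent, with any step sizes and any averaging of the iterates, is a 1-gradient method. Method (3) is a 2-gradient method. The stored gradients need not be the most recent ones.

Let $\|x_0-x^*\|\le R$, let $\varepsilon$ be the required accuracy in expected function value, and put

$$K=LR^2/\varepsilon,\qquad S=\sigma^2R^2/\varepsilon^2 .$$

Without a restriction on memory, the dimension-free complexity of (1) is of order $\sqrt K+S$. The lower bound is due to Nemirovski and Yudin [3], and Lan [4] attained it with momentum.

Recent work on acceleration without momentum concerns exact gradients and $m=1$. Altschuler and Parrilo [5] obtained the rate $N^{-\log_2(1+\sqrt2)}$ with predetermined step sizes. After the lower bounds of Ma and Chen [6] and of Ye and Liu [7], Jeong and Hong [8] proved this rate optimal among predetermined real step sizes. Adaptive step sizes can beat it [9], so those lower bounds do not extend to adaptive rules. For methods with memory, Kuruzov, Dorofeev and Gasnikov [10] proved lower bounds for subspace optimization with certain memories. We know of no earlier result that separates the whole class (4) from momentum methods on smooth convex functions.

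In this paper, we obtain such a separation for noisy gradients. For $K\ge432$ and in high dimension, every $m$-gradient method needs

$$N\sqrt{(m+1)\log_2(4N)}>10^{-5}\sqrt{KS}$$

(Theorem 2). The noise is isotropic and Gaussian, and the coefficients may be chosen with full knowledge of $f$ and of all the noise. For $m\ge K^a$ with $a>0$ fixed, we give a method which needs $\sqrt K+S+\sqrt{KS/m}$ evaluations up to logarithmic factors (Theorem 1). So the new term is the true cost of limited storage in this range. For example, if $S=\sqrt K$, momentum needs about $K^{1/2}$ gradients. Any fixed number of stored gradients then requires at least about $K^{3/4}$, and the optimal order requires storing about as many gradients as there are iterations.

## II. ALGORITHM AND ITS CONVERGENCE

We make the following assumptions.

**H1:** $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We write $f^*=f(x^*)$.

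**H2:** $g_k=\nabla f(x_k)+\xi_k$. Given the history and $x_k$, the noise $\xi_k$ has mean zero and second moment at most $\sigma^2$.

Rescaling $x$ and $f$ changes neither $K$, $S$ nor the form (4). In this section we take $L=\varepsilon=1$, so that $R^2=K$ and $\sigma^2=S/K$. For a random vector $X$, put $\|X\|_E=(E\|X\|^2)^{1/2}$.

Let $f_\lambda(y)=\min_x\{f(x)+\|x-y\|^2/(2\lambda)\}$ be the Moreau envelope, with $f_0=f$. It is convex, it has the same minimum and minimizers as $f$, and its gradient is $(1+\lambda)^{-1}$-Lipschitz. Moreover,

$$y=x+\lambda\nabla f(x)\ \Longrightarrow\ \nabla f_\lambda(y)=\nabla f(x),\quad f_\lambda(y)=f(x)+\tfrac\lambda2\|\nabla f(x)\|^2 . \tag{5}$$

Thus one stored gradient of $f$ can represent a gradient of $f_\lambda$. We compute it recursively, and then cancel all the auxiliary steps.

Fix integers $J,p\ge0$ and $T,b,Q\ge1$. Put $B=1+2^p$, $\lambda_i=B^i-1$ and $H=B^J$.

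**Algorithm 1: Procedure $P_i(y)$**

Step 0: If $i=0$, evaluate a noisy gradient at $y$ and return it. Otherwise set $\ell=B^{1-i}$, $c_0=w_{-1}=y$ and $s=0$.

Step 1: Set $\mu_s=2^{s-p}\ell$, $\tau=\sqrt{\mu_s/(\ell+\mu_s)}$ and $u=v=w_{s-1}$. Repeat $T$ times:

$$z=\frac{u+\tau v}{1+\tau},\qquad G=P_{i-1}(z)+\mu_s(z-c_s),$$

$$u:=z-\frac{G}{\ell+\mu_s},\qquad v:=(1-\tau)v+\tau z-\frac{\tau G}{\mu_s}.$$

Then set $w_s=u$.

Step 2: If $s<p$, set $c_{s+1}=(c_s+w_s)/2$, $s:=s+1$, and go to Step 1.

Step 3: Return $P_{i-1}(w_p)$.

**Algorithm 2: Method with Stored Gradients**

Step 0: Set $v=x_0$, $\alpha_k=Hk/4$ and $\Gamma_k=Hk(k+1)/8$.

Step 1: Set $v_0=w_0=v$. For $k=1,\dots,b$, compute

$$y_k=\frac{\Gamma_{k-1}w_{k-1}+\alpha_kv_{k-1}}{\Gamma_k},\quad v_k=v_{k-1}-\alpha_kP_J(y_k),\quad w_k=\frac{\Gamma_{k-1}w_{k-1}+\alpha_kv_k}{\Gamma_k}.$$

Step 2: Call $P_J(w_b)$ and record its last evaluation point. Set $v:=v_b$.

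Step 3: After $Q$ rounds of Steps 1 and 2, output the mean $\hat x$ of the recorded points.

**Remark 1.** Step 1 of Algorithm 1 is Nesterov's method [11], and its Step 2 is the recursive regularization of Allen-Zhu [12]. A round of Algorithm 2 is an accelerated proximal point method in the sense of Güler [13]. Saving storage by recursively undoing a computation is Bennett's idea [14].

**Lemma 1** Let $r=(p+1)T+1$. Algorithm 2 makes $Q(b+1)r^J$ evaluations, and it is an $m$-gradient method for $m\ge b+Jr+1$.

Proof: For $i\ge1$, $P_i$ calls $P_{i-1}$ exactly $r$ times and returns the last gradient evaluated. This gives the count. The argument of each of these calls is $y$ plus a combination of the vectors returned by the preceding ones.

Let $M_k$ consist of $k$ and the indices of the vectors which, at evaluation $k$, have been returned to the current round or to a call that is still running. Then $|M_k|\le b+Jr+1$. Both $x_k$ and $x_{k+1}$ lie in $v_0+\operatorname{span}\{g_j:j\in M_k\}$, where $v_0$ starts the round containing evaluation $k$. The only vector returned between evaluations $k$ and $k+1$ is $g_k$, so $M_{k+1}\subseteq M_k\cup\{k+1\}$.

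**Lemma 2** Let $\Phi$ be $\mu$-strongly convex, with $\ell'$-Lipschitz gradient and minimizer $w^*$, and put $\tau=\sqrt{\mu/\ell'}$. From $u_0=v_0$, let

$$z_t=\frac{u_t+\tau v_t}{1+\tau},\qquad u_{t+1}=z_t-\frac{G_t}{\ell'},\qquad v_{t+1}=(1-\tau)v_t+\tau z_t-\frac{\tau G_t}{\mu}.$$

Here $\Phi$, $u_0$ and $G_t$ may be random. If $\|G_j-\nabla\Phi(z_j)\|_E\le\delta$ for $j<t$, then $\|u_t-w^*\|_E$ and $\|z_t-w^*\|_E$ are at most

$$\sqrt{2\ell'/\mu}\,\exp(-\tau t/2)\,\|u_0-w^*\|_E+3\delta/\mu .$$

Proof: Put $V_t=\Phi(u_t)-\Phi(w^*)+\frac\mu2\|v_t-w^*\|^2$. First let $G_t=g=\nabla\Phi(z_t)$, and put $\omega=(1-\tau)(v_t-w^*)+\tau(z_t-w^*)$. By the descent lemma,

$$V_{t+1}\le\Phi(z_t)-\Phi(w^*)+\tfrac\mu2\|\omega\|^2-\tau g^T\omega .$$

We have $\tau\omega=\tau(z_t-w^*)+(1-\tau)(z_t-u_t)$. So strong convexity of $\Phi$ and convexity of $\|\cdot\|^2$ give $V_{t+1}\le(1-\tau)V_t$.

The function $\sqrt{\Phi-\Phi(w^*)}$ is $\sqrt{\ell'/2}$-Lipschitz. Hence an error $e$ in $G_t$ changes $\sqrt{V_{t+1}}$ by at most $\|e\|/\sqrt{\ell'}$. By Minkowski's inequality,

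$$\sqrt{EV_t}\le(1-\tau)^{t/2}\sqrt{\ell'}\,\|u_0-w^*\|_E+2\delta/\sqrt\mu .$$

Finally, $u_t$, $v_t$ and $z_t$ are within $\sqrt{2V_t/\mu}$ of $w^*$.

Now put $\delta_i=(12p+9)^i\sigma$ and $D_i=2\sqrt K(3B)^{J-i}$. We assume that $\sigma>0$ and

$$bH\delta_J^2\le\tfrac14,\qquad Hb^2\le K,\qquad T\ge2\sqrt B\ln(BD_0/\sigma). \tag{6}$$

**Lemma 3** Assume H1, H2 and (6). Let $0\le i\le J$, and let $y$ depend on earlier evaluations, with $\|y-x^*\|_E\le D_i$. Then the last evaluation point $x$ of $P_i(y)$ satisfies

$$\|x+\lambda_i\nabla f(x)-y\|_E\le\lambda_i(\delta_i-\sigma). \tag{7}$$

Consequently $\|\nabla f(x)-\nabla f_{\lambda_i}(y)\|_E\le\delta_i-\sigma$ and $\|P_i(y)-\nabla f_{\lambda_i}(y)\|_E\le\delta_i$.

Proof: The last two bounds follow from (7), (5) and H2. We prove (7) by induction. For $i=0$ we have $x=y$.

Let $i\ge1$, and write $F=f_{\lambda_{i-1}}$, $\delta=\delta_{i-1}$ and $D=D_i$. Then $\nabla F$ is $\ell$-Lipschitz and $1/\mu_0=\lambda_i-\lambda_{i-1}\le H$. By (6), $4\delta/\mu_0\le2\sqrt H\le D$.

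Let $\Phi_s(w)=F(w)+\frac{\mu_s}2\|w-c_s\|^2$, with minimizer $w_s^*$. Its condition number is at most $B$. Up to a constant,

$$\Phi_{s+1}(w)=\Phi_s(w)+\tfrac{\mu_s}2\|w-w_s\|^2. \tag{8}$$

A proximal point, its centre and a minimizer form a triangle whose longest side joins the last two. Thus

$$\|w_0^*-y\|,\ \|w_0^*-x^*\|\le\|y-x^*\|,\qquad \|w_{s+1}^*-w_s\|,\ \|w_{s+1}^*-w_s^*\|\le\|w_s-w_s^*\|. \tag{9}$$

We claim that

$$\|w_s-w_s^*\|_E\le4\delta/\mu_s,\qquad 0\le s\le p. \tag{10}$$

Suppose this holds before stage $s$. By (9), $\|w_{s-1}-w_s^*\|_E\le D$ and $\|w_s^*-x^*\|_E\le D+8\delta/\mu_0\le3D$. As long as the errors of the calls have been at most $\delta$, Lemma 2 puts the next argument within $(B+1)D$ of $w_s^*$ in the norm $\|\cdot\|_E$. It is then within $(B+4)D\le3BD=D_{i-1}$ of $x^*$, so the next error is also at most $\delta$. After $T$ steps, the first term in Lemma 2 is at most $\sigma\le\delta/\mu_s$, by (6). This proves (10). It also shows that $\|w_p-x^*\|_E\le D_{i-1}$.

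By (9) and (10), $\|w_{s+1}-w_s\|_E\le6\delta/\mu_s$, and so $\|w_p-w_s\|_E\le12\delta/\mu_s$. Since $\mu_p=\ell$, we have $\|\nabla\Phi_p(w_p)\|_E\le8\delta$. Then (8) gives

$$\|\nabla\Phi_0(w_p)\|_E=\Big\|\nabla\Phi_p(w_p)-\sum_{s<p}\mu_s(w_p-w_s)\Big\|_E\le(12p+8)\delta .$$

Finally,

$$x+\lambda_i\nabla f(x)-y=\big[x+\lambda_{i-1}\nabla f(x)-w_p\big]+\frac{\nabla f(x)-\nabla F(w_p)+\nabla\Phi_0(w_p)}{\mu_0}.$$

By the induction hypothesis for the call in Step 3, its norm $\|\cdot\|_E$ is at most $\lambda_i((12p+9)\delta-\sigma)$. This is (7).

**Lemma 4** Assume H1, H2 and (6), and let $Q=\lceil K/\Gamma_b\rceil$. Then $Ef(\hat x)-f^*\le1$.

Proof: Write $\lambda=\lambda_J$, $F=f_\lambda$ and $\delta=\delta_J$. The gradient of $F$ is $1/H$-Lipschitz. Consider step $k$ of a round, and suppose that $\|y_k-x^*\|_E\le D_J$.

Let $\hat g=P_J(y_k)$, let $x$ be its evaluation point, and put $g=\nabla f(x)$ and $y'=x+\lambda g$. Then $g=\nabla F(y')$, and $\|y'-y_k\|_E\le H\delta$ by Lemma 3. The affine function $l(w)=F(y')+g^T(w-y')$ lies below $F$, and

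$$F(w_k)\le l(w_k)+H^{-1}\|w_k-y_k\|^2+H^{-1}\|y_k-y'\|^2,$$

$$\Gamma_kl(w_k)\le\Gamma_{k-1}F(w_{k-1})+\alpha_kf^*+\alpha_kg^T(v_k-x^*).$$

We have $w_k-y_k=-\alpha_k^2\hat g/\Gamma_k$ and $\alpha_k^2\le H\Gamma_k/2$. Also, $\hat g-g$ has mean zero given $x$ and the earlier history. Put

$$U_k=\Gamma_kE(F(w_k)-f^*)+\tfrac12E\|v_k-x^*\|^2.$$

Expanding the square in $U_k$, we get

$$U_k-U_{k-1}\le\alpha_k^2\big(E\|\hat g\|^2-E\|g\|^2\big)+\Gamma_kH\delta^2\le\tfrac32\Gamma_kH\delta^2 .$$

By (6), these errors add up to at most $3\Gamma_b/8$ in each round. Moreover $\Gamma_b\le K$, so $Q\Gamma_b\le2K$. By induction, $E\|v_k-x^*\|^2\le5K/2$ in all rounds. The points $y_k$ and $w_k$ are convex combinations of such points, so the supposed bound $D_J$ always holds.

Summing over the rounds, the mean of $EF(w_b)-f^*$ is at most $K/(2Q\Gamma_b)+3/8\le7/8$.

Now let $x$, $g$ and $y'$ refer to the call $P_J(w_b)$. If $\lambda=0$, then $f(x)=F(w_b)$. Otherwise, by (5),

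$$F(w_b)\ge f(x)+\tfrac\lambda2\|g\|^2+g^T(w_b-y')\ge f(x)-\frac{\|w_b-y'\|^2}{2\lambda}.$$

By (7), $Ef(x)\le EF(w_b)+H\delta^2/2\le EF(w_b)+1/8$. Convexity of $f$ gives the result.

**Theorem 1** For every $a>0$ there is a constant $C=C(a)$ with the following property. Let $K\ge C$ and $m\ge K^a$. Then there is an $m$-gradient method which, under H1 and H2 and in every dimension, achieves $Ef(\hat x)-f^*\le\varepsilon$ with

$$N\le(\log K)^{C}\Big(\sqrt K+S+\sqrt{KS/m}\Big)$$

evaluations. Its coefficients depend only on $L,R,\sigma,\varepsilon,m$ and $a$.

Proof: By increasing $\sigma$, we may assume that $S\ge1$. Put $J_0=\lceil1/a\rceil$ and

$$h=\frac{K}{4S(12\log_2K+9)^{2J_0}}.$$

If $h<1$, use stochastic gradient descent with step $\eta=\min\{1/2,1/(2\sigma^2)\}$. It satisfies

$$E\|x_{k+1}-x^*\|^2\le E\|x_k-x^*\|^2-\eta E(f(x_k)-f^*)+\eta^2\sigma^2 .$$

So the mean of $\lceil4\max\{K,S\}\rceil$ iterates is accurate enough. Since $h<1$, this number obeys the stated bound.

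If $h\ge1$, put

$$b=\lfloor\min\{m/2,h,\sqrt K\}\rfloor,\qquad H^*=\min\{h/b,K/b^2\}\ge1.$$

If $H^*<2^{J_0}$, take $J=p=0$. Otherwise take $J=J_0$ and the largest $p$ with $(1+2^p)^J\le H^*$. In both cases $2^{-J_0}H^*\le H\le H^*$ and $p\le\log_2K$, so the first two conditions in (6) hold.

Take the least $T\ge1$ allowed by (6). Since $\sigma\ge K^{-1/2}$, we have $r=O(\sqrt B\log^2K)$, with a constant depending only on $a$. Since $B\le\max\{2,K^a\}$, we have $Jr+1\le m/2$ for large $K$. By Lemmas 1 and 4, Algorithm 2 is an $m$-gradient method of the required accuracy, and

$$N\le\frac{32Kr^J}{Hb}\le\frac{K(\log K)^{O(J_0)}}{\sqrt{Hb^2}}.$$

Finally, $Hb^2\ge2^{-J_0}\min\{bh,K\}\ge2^{-J_0-2}\min\{mh,h^2,K\}$. Substituting the value of $h$ completes the proof.

## III. LOWER BOUND AND ITS CONSEQUENCES

The notation of this section is independent of Section II. We rescale so that $L=3$, $\varepsilon=1$ and $x_0=0$. We assume $K\ge432$ and $\sigma>0$, and put $\gamma=6/R\le1/2$. Then

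$$\sqrt{KS}=\sqrt{3888}\,\sigma/\gamma^2. \tag{11}$$

Fix $N\ge1$ and put $\nu=\log_2(4N)$.

The objective function will show its useful gradient only where a quadratic form is small. A large coefficient on a gradient puts its noise into this form, and removing that noise takes many steps. During those steps, the method must either keep the gradient in storage or receive no useful gradient. To count the steps, we use a polynomial argument of the kind introduced in [3].

**Lemma 5** There is a finitely supported probability measure $\pi$ on $[0,1]$ such that, for $1\le a\le N$ and every real polynomial $q$ of degree less than $a$,

$$\int\lambda q(\lambda)^2\,d\pi(\lambda)\ge\frac{q(0)^2}{16\nu a^2}.$$

Proof: We use M. Riesz's interpolation formula [15]. For a trigonometric polynomial $U$ of degree at most $d$, it states that

$$U'(0)=d\sum_{i=1}^{2d}(-1)^{i+1}w_iU(\phi_i),\qquad \phi_i=\frac{(2i-1)\,180^\circ}{2d},\qquad w_i=\frac1{4d^2\sin^2(\phi_i/2)},$$

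and that $\sum_iw_i=1$.

Let $\deg q<\tau$, and apply this with $d=2\tau$ to $U(\phi)=q(\sin^2\phi)\sin\phi$. By the Cauchy–Schwarz inequality,

$$q(0)^2\le4\tau^2\int\lambda q(\lambda)^2\,d\pi_\tau(\lambda),$$

where $\pi_\tau$ puts mass $w_i$ at $\sin^2\phi_i$. Let $\pi$ be the mean of the $\pi_\tau$ over $\tau=1,2,4,\dots,2^{\lceil\log_2N\rceil}$. There are at most $\nu$ such values, and one of them lies in $[a,2a)$.

Let $\pi$ have atoms $\lambda_i$ with masses $\pi(\lambda_i)>0$. For a large integer $n_0$, let

$$R^n=R^2\oplus\bigoplus_iE_i,\qquad\dim E_i=\lceil\pi(\lambda_i)n_0\rceil .$$

Write $x=(s_1,s_2,z)$, and let $A$ act on $E_i$ as multiplication by $\lambda_i$. Let $\chi(t)=0$ for $t\le0$, $\chi(t)=t^2/2$ for $0\le t\le1$, and $\chi(t)=t-1/2$ for $t\ge1$. Define

$$\rho(z)=\sqrt{1+z^TAz},\qquad\psi(s)=\gamma s_1+\chi(\gamma s_2-\gamma s_1-1),$$

$$f(x)=\rho(z)+\chi\big(\psi(s)+5-\rho(z)\big). \tag{12}$$

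**Lemma 6** The function (12) satisfies H1, with $f^*=1$. Moreover,

$$f(x)\ge\max\{\rho(z),\gamma s_2+3\},\qquad\psi(s)\le\max\{\gamma s_1,\gamma s_2-1\}. \tag{13}$$

Proof: The map $(u,v)\mapsto v+\chi(u-v)$ is convex and nondecreasing in each argument, so $f$ is convex. We have

$$\nabla f=\theta\nabla\psi+(1-\theta)\nabla\rho,\qquad\theta=\chi'(\psi+5-\rho)\in[0,1]. \tag{14}$$

The gradients $\nabla\psi$ and $\nabla\rho$ are orthogonal and 1-Lipschitz, with norms at most $1/2$ and $1$. So $\nabla f$ is Lipschitz with constant $1+5/4<3$.

The bounds (13) follow from $\max\{0,t-1/2\}\le\chi(t)\le\max\{0,t\}$. In particular $f\ge1$. Equality holds at $s_1=s_2=-4/\gamma$, $z=0$, and this point has norm less than $R$.

Let $\xi_0,\dots,\xi_{N-1}$ be independent Gaussian vectors with mean zero and covariance $\sigma^2I/n$. They satisfy H2. Let $\mathcal E$ be the event that both of the following hold.

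(a) For each $i$, the Gram matrix of the projections of $\xi_0,\dots,\xi_{N-1}$ onto $E_i$ is at least $\frac12\sigma^2\pi(\lambda_i)I$.

(b) The first two coordinates $\xi_j^{(1)},\xi_j^{(2)}$ of every $\xi_j$ have absolute value at most $\sigma/(100\gamma N^{3/2}\sqrt{32\nu})$.

As $n_0\to\infty$, the Gram matrices in (a) tend to $\sigma^2\pi(\lambda_i)I$ and the coordinates in (b) tend to zero, in probability. Fix $n_0$ so that $\mathcal E$ has probability at least $0.99$.

From now on, fix noise in $\mathcal E$ and any sequence satisfying (4) with $g_k=\nabla f(x_k)+\xi_k$. The rest of the argument is deterministic.

**Lemma 7** Let $k\le N$ and $x=(s_1,s_2,z)=\sum_{j<k}t_jg_j$. Then

$$\sum_{j<k}\frac{t_j^2}{(k-j)^2}\le\frac{32\nu\rho(z)^2}{\sigma^2}, \tag{15}$$

$$\gamma\Big|\sum_{j<k}t_j\xi_j^{(1)}\Big|,\ \ \gamma\Big|\sum_{j<k}t_j\xi_j^{(2)}\Big|\le\frac{\rho(z)}{100}. \tag{16}$$

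Proof: Let $z_j$ and $\zeta_j$ be the $z$-parts of $x_j$ and $\xi_j$. By (14), the $z$-part of $g_j$ is $\zeta_j$ plus a scalar multiple of $Az_j$. Induction on $k$ gives

$$z=\sum_{j<k}q_j(A)\zeta_j,\qquad\deg q_j<k-j,\qquad q_j(0)=t_j .$$

By (a) and Lemma 5,

$$z^TAz\ge\frac{\sigma^2}2\sum_{j<k}\int\lambda q_j(\lambda)^2\,d\pi(\lambda)\ge\frac{\sigma^2}{32\nu}\sum_{j<k}\frac{t_j^2}{(k-j)^2}.$$

This is (15). By the Cauchy–Schwarz inequality, $\sum_j|t_j|\le N^{3/2}\sqrt{32\nu}\,\rho(z)/\sigma$, and (b) gives (16).

Write $x_k=\sum_{j<k}t_{kj}g_j$, with the coefficients generated by (4). If $j\le u$ and $j\notin M_u$, then $j$ belongs to no later storage set, so $t_{kj}$ does not change after time $u$.

Let $\theta_k$ be the value of $\theta$ in (14) at $x_k$. Call an index $k\le N-1$ *open* if $\theta_k>0$. The next lemma is the only place where the bound on storage is used.

**Lemma 8** Let $k$ be open, and suppose that $\rho(z_j)\le\beta$ for every open $j\le k$. Then

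$$\sum_{j<k,\ j\text{ open}}|t_{kj}|\le\frac{16\beta N\sqrt{(m+1)\nu}}{\sigma}.$$

Proof: All sums over $j$ run over the open indices $j<k$. Let $u_j$ be the first open $u$ with $j<u<k$ and $j\notin M_u$. If there is none, put $u_j=k$. Then $u_j$ is open, and $t_{uj}=t_{kj}$ for $u_j\le u\le k$. Put $a_j=u_j-j$.

First, let $0\le i<k$, and count the $j$ with $j\le i<u_j$. Let $l$ be the last open index not exceeding $i$. Either $j=l$, or $j<l<u_j$, in which case $j\in M_l$. So there are at most $m+1$ such $j$. Summing over $i$, we get

$$\sum_ja_j\le(m+1)N. \tag{17}$$

Next, let $1\le i\le2N$, and let $l$ be the last open index not exceeding $\min\{i,k\}$. If $u_j\le i$, then $u_j\le l$, so $t_{lj}=t_{kj}$. Applying (15) to $x_l$ gives

$$\sum_{j:\,u_j\le i}\frac{t_{kj}^2}{(i-j)^2}\le\frac{32\nu\beta^2}{\sigma^2}.$$

Sum this over $i$. For each $j$, the $a_j$ values $i=u_j,\dots,u_j+a_j-1$ are at most $2N$ and satisfy $i-j\le2a_j$. Hence

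$$\sum_j\frac{t_{kj}^2}{a_j}\le\frac{256N\nu\beta^2}{\sigma^2}. \tag{18}$$

The Cauchy–Schwarz inequality, (17) and (18) give the result.

**Theorem 2** Let $K\ge432$, and let $m,N\ge1$ satisfy

$$N\sqrt{(m+1)\log_2(4N)}\le10^{-5}\sqrt{KS}. \tag{19}$$

Then there are a dimension $n$ and a function $f$ on $R^n$ satisfying H1 with the following property. Let the noise vectors be independent and Gaussian, with mean zero and covariance $\sigma^2I/n$. With probability at least $0.99$, every sequence satisfying (4) has

$$f(x)-f^*\ge1.9\,\varepsilon\qquad\text{for all }x\in x_0+\operatorname{span}\{g_0,\dots,g_{N-1}\}.$$

In particular, no $m$-gradient method achieves $Ef(\hat x)-f^*\le\varepsilon$ with $N$ evaluations.

Proof: Take the function (12) and noise in $\mathcal E$. By (11) and (19),

$$16\gamma^2N\sqrt{(m+1)\nu}/\sigma\le1/100. \tag{20}$$

We show by induction that, at every open iterate,

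$$\rho\le6,\qquad\gamma(s_2-s_1)\le1. \tag{21}$$

Suppose that $k$ is open and that (21) holds at all earlier open indices. By (14), the $s$-part of $\nabla f(x_j)$ is then $(\gamma\theta_j,0)$ for every $j<k$. So the first two coordinates of $x_k$ are

$$s_1=\sum_{j<k}t_{kj}\big(\gamma\theta_j+\xi_j^{(1)}\big),\qquad s_2=\sum_{j<k}t_{kj}\xi_j^{(2)}.$$

Put $\beta=\max\{6,\rho(z_k)\}$. Lemma 8, (20) and (16) give

$$\gamma|s_1|\le\beta/50,\qquad\gamma|s_2|\le\beta/100.$$

Since $k$ is open, (13) gives $\rho(z_k)<5+\psi(s)\le5+\beta/50$. This is impossible if $\rho(z_k)>6$. Therefore $\beta=6$ and $\gamma(s_2-s_1)\le0.18$, which proves (21).

It follows that the second coordinate of every $\nabla f(x_j)$ with $j<N$ is zero. Let $x=\sum_{j<N}t_jg_j$. By (16), $\gamma|s_2|\le\rho(z)/100$. By (13),

$$f(x)\ge\max\{\rho(z),\,3-\rho(z)/100\}>2.9.$$

Since $f^*=1$, the proof is complete.

Let $N_m$ be the least number of evaluations with which an $m$-gradient method achieves $Ef(\hat x)-f^*\le\varepsilon$ under H1 and H2, in every dimension. Here the method knows $L,R,\sigma,\varepsilon$ and learns about $f$ only from the $g_k$. For $K$ larger than an absolute constant, the classical bound of [3] (see also [4]) states that $N_m\ge c(\sqrt K+S)$, with an absolute constant $c>0$.

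**Corollary 1** For every $a>0$ there is a constant $C=C(a)$ such that, for $K\ge C$ and $m\ge K^a$,

$$(\log K)^{-C}\le\frac{N_m}{\sqrt K+S+\sqrt{KS/m}}\le(\log K)^C .$$

The left inequality holds for every $m\ge1$.

Proof: The right inequality is Theorem 1. If $S\ge K$ or $S\le1$, the left one follows from the classical bound. Otherwise $\sqrt{KS/m}\le K$, so we may assume $N_m\le K$. Then Theorem 2 gives $N_m\ge c'\sqrt{KS/(m\log K)}$ with an absolute constant $c'>0$, and we combine this with the classical bound.

The third term is at most $\max\{\sqrt K,S\}$ exactly when $m\ge m^*$, where

$$m^*=\min\{S,\,K/S\}.$$

So, up to logarithmic factors, $m^*$ stored gradients are necessary to match momentum. They are also sufficient when $m^*\ge K^a$. Table 1 collects the bounds.

**Table 1** Number of evaluations for $1\le S\le K$ and fixed $a>0$, up to powers of $\log K$

| Storage | Lower bound | Upper bound |
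|---|---|---|
| Momentum [3, 4] | $\sqrt K+S$ | $\sqrt K+S$ |
| $m\ge\max\{m^*,K^a\}$ | $\sqrt K+S$ | $\sqrt K+S$ |
| $K^a\le m\le m^*$ | $\sqrt{KS/m}$ | $\sqrt{KS/m}$ |
| Fixed $m$, including method (3) | $\sqrt{KS}$ | not determined here |

**Remark 2.** Mini-batches of a fixed size $b$ do not avoid Theorem 2. They replace $S$ by $S/b$, so the lower bound on the total number of samples becomes $\sqrt{bKS/m}$, up to a logarithmic factor. Batches of varying size are not covered.

**Remark 3.** Theorem 2 improves on the classical bound only when $S$ is large compared with $m$, so it says nothing new about exact gradients. We have not determined whether a fixed number of exact gradients can give the optimal order $\sqrt K$, nor the exact complexity for fixed $m$ under noise.
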